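# MINIMAX RATES IN NONPARAMETRIC ADAPTIVE CONTROL OF MARKOV PROCESSES WITH UNBOUNDED COSTS AND FINITELY MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret, under the average cost criterion, for systems $x_{t+1}=F(x_t,a_t,\xi_t)$ with a Borel state space, $N$ actions and a known measurable $F$. The i.i.d. disturbances are observed, and their unknown density has relative entropy at most $\kappa\ge1$ with respect to a known measure. Costs may be unbounded. We assume a drift condition of order $p>1$ and a solution of the optimality inequality with a known weighted bound, but no smoothness or ergodicity. With the constants in these two conditions fixed and not too small, the worst-case regret after a large number $T\ge\kappa\log N$ of steps has exact order $T^{1-\gamma}(\kappa\log N)^{\gamma}$. Here $\gamma=1/5$ for $p\ge2$, and $\gamma=(p-1)/(3p-1)$ for $1<p<2$.

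**1. Introduction.** This paper concerns Markov control processes (MCPs) given by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where $F$ is known and only measurable, and the disturbances $\xi_t$ are observable and i.i.d. with an unknown density $\rho$. The *regret* of a policy is its expected cost over $T$ steps minus $T$ times the optimal average cost. We ask how small the regret can be if we know that the optimality inequality has a solution, but know nothing about the recurrence of the process or the regularity of $\rho$.

The classical method is Mandl's principle of estimation and control [11]: estimate $\rho$ in an integral norm and act as if the estimate were correct. It was applied to (1) with bounded costs in [6], [9], and with unbounded costs in [7]. Our starting point is the paper of Minjárez-Sosa [12], who replaced the optimality equation of [7] by an optimality inequality. His theorem asserts average optimality, without a rate. It requires an ergodicity condition, a majorant of $\rho$, and an $L_q$ modulus of continuity that makes $\rho$ estimable at a polynomial rate. Without some regularity no estimator has a uniform rate in $L_1$, even among densities on $[0,1]$ bounded by 2 [3].

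We show that control at a polynomial rate is nevertheless possible, and we find the best rate. Suppose that there are $N\ge2$ actions, that $\rho$ has relative entropy at most $\kappa$, that a drift condition of order $p>1$ holds, and that the optimality inequality has a solution with a known weighted bound. Put

$$r=\min\{p,2\},\qquad \gamma=\frac{r-1}{3r-1},\qquad \Phi(T)=T\min\Big\{1,\Big(\frac{\kappa\log N}{T}\Big)^{\gamma}\Big\}.\tag{2}$$

Theorem 5.2 gives a policy with regret $O(\Phi(T))$. The constant does not depend on $F$, on the state space or on the disturbance space. Theorem 6.1 gives, for each large $T$, a model in which no policy has smaller worst-case regret, up to a constant factor. For bounded costs and $T\ge\kappa\log N$ the rate is therefore

$$T^{4/5}(\kappa\log N)^{1/5}.$$

For arbitrary Borel action sets we deduce a result without a rate, which extends the existence of an average optimal adaptive policy proved in [12] (Theorem 5.4 and Remark 5.5).

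The quantitative results known to us rest on other hypotheses. Ortner and Ryabko [14] assume Hölder continuous transition laws. Zhou, Song and Yüksel [17] obtain rates for estimated disturbance laws under Wasserstein regularity. Chae et al. [2] need only the optimality equation with bounded span, but their regret grows linearly with the dimension of the unknown parameter. For episodic problems with observed disturbances, Wan et al. [16] obtain square-root regret, which also grows as the square root of an effective dimension. That dimension can be comparable to the number of disturbance values. Pla et al. [15] remove the dependence on this number for discounted problems with finitely many controlled states. In our setting the state space and the parameter dimension can both be infinite. For a density on $[0,1]^k$ bounded by $e^{O(k)}$, the dimension enters (2) only through the factor $k^\gamma$.

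The main difficulty is that, without ergodicity, the state can retain every past disturbance. The functions whose integrals the controller needs may then depend arbitrarily on the sample. We therefore do not try to estimate $\rho$ in norm. We keep a working density and solve a truncated optimality equation for it. If the resulting control is poor, fresh disturbances reveal a function that the working density integrates wrongly. Correcting that integral reduces the relative entropy, which limits the total size of such errors.

Several ingredients come from earlier work. Truncated value functions are used in [5] and [2]. Trees of all action sequences and the reuse of disturbances come from [10] and [13]. Multiplicative correction of a density, with relative entropy as a potential, is the method of Hardt and Rothblum [8], and the linear form of our correction is from [1]. Our lower bound uses an idea of Elder [4]: a party that knows the sample can pose a question on which the posterior is still uncertain.

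Sections 2 and 3 describe the model and the assumptions, and Section 4 contains auxiliary results. The policy is constructed in Section 5, and the lower bound is proved in Section 6.

**2. The control model.** The state space $X$, the action space $A$ and the disturbance space $S$ are Borel spaces. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of feasible pairs is Borel, and the set $\mathbb F$ of measurable selectors $f(x)\in A(x)$ is nonempty. The map $F:\mathbb K\times S\to X$ and the cost $c:\mathbb K\to[0,\infty)$ are known and measurable. We speak of an *$N$-action model* if $A(x)=\{1,\dots,N\}$ for all $x$, with $N\ge2$.

Densities are taken with respect to a known probability measure $\mu$ on $S$. We write

$$\langle\sigma,q\rangle=\int q\sigma\,d\mu,\qquad Q_\rho u(x,a)=\int u[F(x,a,s)]\rho(s)\,\mu(ds).$$

A policy chooses $a_t$, possibly at random, from the history $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$. Its average cost is

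$$J_\rho(\pi,x)=\limsup_{T\to\infty}\frac1T E_x^\pi\sum_{t<T}c(x_t,a_t).$$

When $j_\rho^*=\inf_\pi J_\rho(\pi,x)$ does not depend on $x$, the regret is

$$R_T(\pi,x,\rho)=E_x^\pi\sum_{t<T}c(x_t,a_t)-Tj_\rho^* .$$

**3. Assumptions.** Let $W:X\to[1,\infty)$ be a known measurable function. Fix $p>1$, $\beta\in[0,1)$ and $b,B,\kappa\ge1$.

ASSUMPTION 3.1. $c(x,a)\le W(x)$ on $\mathbb K$.

ASSUMPTION 3.2. (a) $\int\rho\log\rho\,d\mu\le\kappa$.

(b) For all $(x,a)\in\mathbb K$,
$$Q_\rho W^p(x,a)\le\beta^pW^p(x)+b^p.\tag{3}$$

(c) There are a number $j$ and a measurable function $\phi$ with $|\phi|\le BW$ such that
$$j+\phi(x)\ge\inf_{a\in A(x)}\{c(x,a)+Q_\rho\phi(x,a)\},\qquad x\in X.\tag{4}$$

We denote by $D$ the set of densities that satisfy Assumption 3.2 with $j=j_\rho^*$.

REMARK 3.3. Conditions (b) and (c) correspond to relations (6) and (11) of [12]. If $c\le1$, we may take $W\equiv1$, and then (b) holds automatically. If $S$ is finite and $\mu$ is uniform, every density satisfies (a) with $\kappa=\max\{1,\log|S|\}$.

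**4. Preliminary results.** Throughout this section we consider an $N$-action model under Assumptions 3.1 and 3.2. The letter $C$ denotes positive constants that depend only on $p,\beta,b,B$ and may change from line to line. We put $K=1+b$ and $r'=r/(r-1)$, so that $\gamma=1/(2r'+1)$. Let $f\in\mathbb F$ attain the minimum in (4).

LEMMA 4.1. (a) *For $1\le s\le p$ and every policy,*
$$Q_\rho W^s\le\beta^sW^s+b^s\le K^sW^s,\qquad \sup_tE_x^\pi W^s(x_t)\le W^s(x)+\frac{b^s}{1-\beta^s}.$$

(b) $j\ge0$.

(c) *Let $\Sigma$ be the sum of $W(x_t)$ over $m$ fixed consecutive times, and let $\bar w=(b+1)/(1-\beta)$. For every policy,*
$$E_x^\pi(\Sigma-\bar wm)^+\le Cm^{2-r}W^r(x).$$

*Proof.* Part (a) follows from (3) by Jensen's inequality, the subadditivity of $y\mapsto y^{s/p}$, and iteration. Iterating (4) under $f$ gives $Tj+\phi(x)\ge E_x^f\phi(x_T)\ge-CW(x)$ for all $T$, which proves (b).

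For (c), let $t_0$ be the first of the $m$ times, and set
$$d_t=W(x_{t+1})-Q_\rho W(x_t,a_t),\qquad Y=W(x_{t_0})+\Big|\sum_{t=t_0}^{t_0+m-2}d_t\Big|.$$
Summing $W(x_{t+1})\le\beta W(x_t)+b+d_t$ gives $(1-\beta)\Sigma\le bm+Y$. The $d_t$ are martingale differences and $1<r\le2$, so Burkholder's inequality gives $E|\sum d_t|^r\le C\sum E|d_t|^r$. Hence $EY^r\le CmW^r(x)$ by (a). Finally, $(1-\beta)(\Sigma-\bar wm)^+\le(Y-m)^+\le m^{1-r}Y^r$. ∎

Fix an integer $H\ge2$ and define
$$M=H^{1/(r-1)},\qquad n=\lceil M^r\log N\rceil,\qquad \ell=nH.\tag{5}$$
Then $M^r=MH=H^{r'}$ and $MH/2\le n\le2M^r\log N$.

For a measurable $u$ with $|u|\le3BW$, define the *test function*
$$q[u,x,a](s)=\frac{u[F(x,a,s)]}{3BW(x)}\,\mathbf 1\{W[F(x,a,s)]\le MW(x)\}.$$
By Lemma 4.1(a), every test function satisfies
$$|q|\le M,\qquad\langle\rho,q^2\rangle\le K^rM^{2-r}=K^rM/H.\tag{6}$$
For a density $\sigma$, put $\bar Q_\sigma u(x,a)=3BW(x)\langle\sigma,q[u,x,a]\rangle$. The part of $Q_\rho u$ removed by the indicator is at most $3BK^rM^{1-r}W(x)$ in absolute value. Consequently,
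$$|\bar Q_\sigma u(x,a)-Q_\rho u(x,a)|\le3B\Big(|\langle\sigma-\rho,q[u,x,a]\rangle|+\frac{K^r}H\Big)W(x).\tag{7}$$

For a *level* $g\ge0$, which is a trial value of the average cost, consider the truncated optimality equation
$$u(x)=\Big[\min_a\{c(x,a)-g+\bar Q_\sigma u(x,a)\}\Big]_{-BW(x)}^{3BW(x)}.\tag{8}$$
The brackets denote projection onto the indicated interval.

LEMMA 4.2. *Equation (8) has a measurable solution $u_{\sigma,g}$ that is nonincreasing in $g$. For each $x$, we have $u_{\sigma,g}(x)<3BW(x)$ when $g$ is large enough.*

*Proof.* The right-hand side is nondecreasing in $u$ and nonincreasing in $g$. Its iterates starting from $-BW$ therefore increase to a limit that is nonincreasing in $g$. By dominated convergence, the limit solves (8). The expression in braces is at most $(1+3BM)W(x)-g$, which gives the last assertion. ∎

We call $x$ *saturated at level $g$* if $u_{\sigma,g}(x)=3BW(x)$. The next lemma is the key step. It shows that saturation at a level above $j$ exposes an error of $\sigma$ on an explicit finite list of functions.

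Given $z\in X$ and a string $\zeta=(\zeta_0,\dots,\zeta_{H-1})\in S^H$, let $\mathcal T(z,\zeta)$ be the list of all pairs $(y_h,a_h)$, $0\le h<H$, obtained from $y_0=z$ and $y_{i+1}=F(y_i,a_i,\zeta_i)$ as $(a_0,\dots,a_h)$ runs over all action sequences. This list has at most $2N^H$ entries.

LEMMA 4.3. *Fix $\sigma$, a level $g>j$, and a state $z$ saturated at level $g$. Let $\zeta^1,\dots,\zeta^n$ be independent strings, each consisting of $H$ i.i.d. variables with density $\rho$. With probability at least $1-C/H$,*
$$\min\{g-j,1\}\le C\Big(\max_{i\le n}\ \max_{(y,a)\in\mathcal T(z,\zeta^i)}|\langle\sigma-\rho,q[u_{\sigma,g},y,a]\rangle|+\frac1H\Big).$$

*Proof.* Write $u=u_{\sigma,g}$, $\Delta=\min\{g-j,1\}$ and $L=8(1+b/(1-\beta))$. Define the real number $\eta$ by
$$3B\Big(\eta+\frac{K^r}H\Big)+\frac{4BL}H=\frac{(1-\beta)\Delta}b.\tag{9}$$
Call $y$ a *witness* if $|\langle\sigma-\rho,q[u,y,f(y)]\rangle|>\eta$. By (9), the asserted inequality holds whenever one of the lists contains $(y,f(y))$ for a witness $y$.

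Set $\psi=u-\phi-(\Delta/b)W$. Then $\psi\le4BW$ everywhere, and $\psi(z)\ge BW(z)$.

Suppose that $y$ is not a witness and $\psi(y)>0$. Then $u(y)>\phi(y)\ge-BW(y)$, so (8) gives
$$u(y)\le c(y,f(y))-g+\bar Q_\sigma u(y,f(y)).$$
Subtract (4), and use (7), the bound $Q_\rho W\le\beta W+b$, and (9). With $Q_\rho$ evaluated at $(y,f(y))$, this yields
$$\psi(y)\le Q_\rho\psi-\Delta+\frac\Delta b\big(Q_\rho W-W(y)\big)+3B\Big(\eta+\frac{K^r}H\Big)W(y)\le Q_\rho\psi-\frac{4BL}HW(y).$$
Since $\psi\le4BW$, we conclude that
$$Q_\rho\psi^+(y,f(y))\ge(1+L/H)\psi^+(y)\tag{10}$$
for every $y$ that is not a witness. The case $\psi(y)\le0$ is trivial.

Let $y_0=z$ and $y_{h+1}=F(y_h,f(y_h),\zeta^1_h)$. The pairs $(y_h,f(y_h))$ with $h<H$ belong to $\mathcal T(z,\zeta^1)$. Let $\tau$ be the first $h<H$ at which $y_h$ is a witness, and put $\tau=H$ if there is none. By (10), the process $(1+L/H)^{-h}\psi^+(y_h)$ stopped at $\tau$ is a submartingale. As $(1+L/H)^H\ge L$, we get
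$$BW(z)\le4B\,E[W(y_\tau);\tau<H]+\frac{4B}L\,EW(y_H).$$
The last term is at most $BW(z)/2$ by Lemma 4.1(a). Hölder's inequality now gives
$$\frac{W(z)}8\le\Big(\sum_{h<H}EW^r(y_h)\Big)^{1/r}P(\tau<H)^{1/r'}\le CH^{1/r}W(z)\,P(\tau<H)^{1/r'}.$$
Thus $P(\tau<H)\ge1/(CM)$. The probability that all $n$ strings fail to produce a witness is at most $e^{-n/(CM)}\le CM/n\le C/H$. ∎

We next describe how an error is corrected. Let $\mathcal Q$ be a finite nonempty list of test functions, and let $\zeta_1,\dots,\zeta_\ell\in S$. Among the members of $\mathcal Q$ and their negatives, let $q^*$ maximize $\ell^{-1}\sum_iq(\zeta_i)-\langle\sigma,q\rangle$. Define
$$\sigma'=\frac{\sigma\,(1+\lambda q^*)}{1+\lambda\langle\sigma,q^*\rangle},\qquad\lambda=\frac1{2M}.\tag{11}$$
We write $\mathrm{KL}(\sigma)=\int\rho\log(\rho/\sigma)\,d\mu\ge0$.

LEMMA 4.4. *Fix a positive density $\sigma$ with $\mathrm{KL}(\sigma)<\infty$, and a list $\mathcal Q$ with at most $4nN^H$ entries. If $\zeta_1,\dots,\zeta_\ell$ are i.i.d. with density $\rho$, then*
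$$\max_{q\in\mathcal Q}|\langle\sigma-\rho,q\rangle|\le2M\big(\mathrm{KL}(\sigma)-E\,\mathrm{KL}(\sigma')\big)+\frac CH.$$

*Proof.* Put $Y=\max_{q\in\mathcal Q}|\ell^{-1}\sum_iq(\zeta_i)-\langle\rho,q\rangle|$. By the choice of $q^*$, the left-hand side is at most $\langle\rho-\sigma,q^*\rangle+2Y$.

For $|y|\le1/2$ we have $y-y^2\le\log(1+y)\le y$. Therefore
$$\mathrm{KL}(\sigma)-\mathrm{KL}(\sigma')=\langle\rho,\log(1+\lambda q^*)\rangle-\log(1+\lambda\langle\sigma,q^*\rangle)\ge\lambda\langle\rho-\sigma,q^*\rangle-\lambda^2\langle\rho,(q^*)^2\rangle.$$
By (6), it follows that $\langle\rho-\sigma,q^*\rangle\le2M(\mathrm{KL}(\sigma)-\mathrm{KL}(\sigma'))+K^r/(2H)$.

It remains to bound $EY$. From (6) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $Ee^{\lambda\ell Y}\le8nN^H\exp(\ell\lambda^2K^rM/H)$. Jensen's inequality then gives
$$EY\le\frac{\log(8nN^H)}{\lambda\ell}+\frac{K^r}{2H}\le\frac CH,$$
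because $\log(8nN^H)\le CH\log N$ and $\lambda\ell\ge\frac12H^2\log N$. ∎

**5. Adaptive policy based on truncated optimality equations.** Divide time into *stages* $I_e=\{2\ell e,\dots,2\ell(e+1)-1\}$, $e=0,1,\dots$ The working density of a stage is tested on the disturbances of the next stage, and its corrected version is used in the stage after that.

DEFINITION 5.1. In an $N$-action model, the policy $\pi^H$ starts with $\sigma_0=\sigma_1\equiv1$ and treats stage $e$ as follows.

(a) *Control.* At time $t\in I_e$, let $g_t$ be the least level in $\{0,1/H,2/H,\dots\}$ at which none of the states $x_s$ with $s\in I_e$, $s\le t$, is saturated for $\sigma_e$. Put $u_t=u_{\sigma_e,g_t}$, and choose $a_t$ to minimize $c(x_t,a)+\bar Q_{\sigma_e}u_t(x_t,a)$.

(b) *Testing.* The list $\mathcal Q_e$ contains $q[u_t,x_t,a_t]$ for all $t\in I_e$. Let $\bar g_e$ be the last level of the stage. If $\bar g_e>0$, put $g=\bar g_e-1/H$ and let $z$ be the first state of the stage that is saturated at level $g$. In this case, cut the first $\ell$ disturbances of stage $e+1$ into $n$ strings $\zeta^i$ of length $H$, and add to $\mathcal Q_e$ the functions $q[u_{\sigma_e,g},y,a]$ for all $(y,a)\in\mathcal T(z,\zeta^i)$, $i\le n$.

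(c) *Correction.* Obtain $\sigma_{e+2}$ from $\sigma_e$ by (11), using $\mathcal Q_e$ and the last $\ell$ disturbances of stage $e+1$.

The policy $\hat\pi$ runs $\pi^{H_i}$ afresh during the times $2^i-1\le t<2^{i+1}-1$, for $i=0,1,\dots$, where
$$H_i=\max\big\{2,\big\lceil(2^i/(\kappa\log N))^\gamma\big\rceil\big\}.$$

Ties are broken in a fixed order. The construction uses only integration, monotone limits and choices from countable lists, so the policies are measurable. The policy $\hat\pi$ uses $F,c,\mu,W,p,B,\kappa$, but not $\beta$, $b$, $j$ or $\phi$. Our main upper bound is the following.

THEOREM 5.2. *Let Assumptions 3.1 and 3.2 hold in an $N$-action model. For all $x\in X$ and $T\ge1$,*
$$E_x^{\hat\pi}\sum_{t<T}c(x_t,a_t)-Tj\le CW^r(x)\,\Phi(T),$$
*where $C$ depends only on $p,\beta,b,B$. In particular, $R_T(\hat\pi,x,\rho)\le CW^r(x)\Phi(T)$ for every $\rho\in D$.*

We first analyze a fixed $H$.

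LEMMA 5.3. *Under the same assumptions, for all $H\ge2$ and $T\ge1$,*
$$E_x^{\pi^H}\sum_{t<T}c(x_t,a_t)-Tj\le CW^r(x)\Big(\frac TH+\kappa H^{2r'}\log N\Big).$$

*Proof.* Let $m=\lceil T/(2\ell)\rceil$ and $\eta_e=\max_{q\in\mathcal Q_e}|\langle\sigma_e-\rho,q\rangle|$.

*Step 1: the total error.* The list $\mathcal Q_e$ has at most $2nH+2nN^H\le4nN^H$ entries. Both $\sigma_e$ and $\mathcal Q_e$ are determined before the second half of stage $e+1$. Also, $\sigma_e$ lies between two positive constants that depend only on $e$. Hence Lemma 4.4 applies conditionally. Summing over the even and the odd stages, and using $\mathrm{KL}(1)\le\kappa$, we obtain
$$\sum_{e<m}E\eta_e\le4M\kappa+Cm/H.\tag{12}$$

*Step 2: the levels.* There is an event $G_e$ of probability at least $1-C/H$ on which
$$\min\{\bar g_e-j,1\}\le C(\eta_e+1/H).\tag{13}$$
Indeed, (13) is trivial if $\bar g_e\le j+1/H$. Otherwise $\bar g_e>0$ by Lemma 4.1(b), and (13) follows from Lemma 4.3, applied conditionally on the history at the end of stage $e$.

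*Step 3: the cost of one step.* For $t\in I_e$ define
$$\mathcal L_t=c(x_t,a_t)-j+Q_\rho u_t(x_t,a_t)-u_t(x_t).$$
We always have $\mathcal L_t\le(1+3BK+B)W(x_t)$. Since $x_t$ is not saturated at level $g_t$, equation (8) gives $u_t(x_t)\ge c(x_t,a_t)-g_t+\bar Q_{\sigma_e}u_t(x_t,a_t)$. The levels do not decrease within a stage, so (7) yields
$$\mathcal L_t\le\bar g_e-j+3B(\eta_e+K^r/H)W(x_t).$$
On $G_e$, use this bound if $\bar g_e-j\le1$. If $\bar g_e-j>1$, then (13) gives $1\le C(\eta_e+1/H)$, and we use the first bound. In all cases,
$$\mathcal L_t\le CZ_eW(x_t),\qquad Z_e=\min\{1,\ \eta_e+1/H+\mathbf 1_{G_e^c}\}.$$

Let $\Sigma_e=\sum_{t\in I_e}W(x_t)$. As $0\le Z_e\le1$, we have $Z_e\Sigma_e\le2\ell\bar wZ_e+(\Sigma_e-2\ell\bar w)^+$. Moreover, $(2\ell)^{1-r}\le M^{1-r}=1/H$. Lemma 4.1(c) therefore gives
$$E\sum_{t\in I_e,\ t<T}\mathcal L_t\le C\ell\big(E\eta_e+W^r(x)/H\big).\tag{14}$$

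*Step 4: summation.* The function $u_t$ is determined by the history at time $t$. Hence
$$E[c(x_t,a_t)-j]=E\mathcal L_t+E[u_t(x_t)-u_t(x_{t+1})].$$
Within a stage we have $u_{t+1}\le u_t$ by Lemma 4.2. For $t_0\le t_1$ in the same stage, it follows that
$$\sum_{t=t_0}^{t_1}[u_t(x_t)-u_t(x_{t+1})]\le u_{t_0}(x_{t_0})-u_{t_1}(x_{t_1+1}).$$
The right-hand side has expectation at most $CW(x)$. Combining this with (12) and (14), we get
$$E\sum_{t<T}c(x_t,a_t)-Tj\le CW^r(x)\big(\ell M\kappa+\ell m/H+m\big).$$
Finally, $m\le\ell m/H\le(T+\ell)/H$ and $\ell M\le2H^{2r'}\log N$. ∎

*Proof of Theorem 5.2.* Consider any initial part of the $i$th period, whose full length is $2^i$. We claim that its expected excess cost is at most
$$CW^r(x)\,2^{i(1-\gamma)}(\kappa\log N)^\gamma.$$
If $2^i\ge\kappa\log N$, apply Lemma 5.3 conditionally on the history at the start of the period, and use Lemma 4.1(a) and $2r'\gamma=1-\gamma$. If $2^i<\kappa\log N$, the claim follows from $c\le W$, $j\ge0$ and Lemma 4.1(a).

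Summing over $2^i\le T$ gives the bound $CW^r(x)T^{1-\gamma}(\kappa\log N)^\gamma$. The bound $CW(x)T$ holds for every policy. ∎

We now allow arbitrary action sets and unknown constants. Let $\mathcal J(\rho)$ be the set of numbers $j$ for which there are $f\in\mathbb F$ and a measurable $\phi$ with $\sup|\phi|/W<\infty$ such that
$$c(x,f(x))+Q_\rho\phi(x,f(x))\le j+\phi(x),\qquad x\in X.\tag{15}$$

THEOREM 5.4. *In any model of Section 2 that satisfies Assumption 3.1, there is one policy $\pi$ with the following property. If $\rho$ has finite relative entropy and satisfies (3) for some $p>1$, $\beta<1$ and $b$, then $J_\rho(\pi,x)\le\inf\mathcal J(\rho)$ for all $x$. In particular, $\pi$ is average optimal for every such $\rho$ for which (4) holds with $j=j_\rho^*$ and some $B$, and has measurable $\delta$-minimizers for all $\delta>0$.*

*Proof.* We begin with an observation. Suppose that (15) holds with an extra term $\varepsilon W(x)$ on the right. Since $Q_\rho W\le\beta W+b$, it then holds without that term, for the same $f$, with
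$$j+\frac{\varepsilon b}{1-\beta}\quad\text{and}\quad\phi+\frac{\varepsilon W}{1-\beta}\tag{16}$$
in place of $j$ and $\phi$.

For $i\ge2$, let $p_i=1+1/i$, $\beta_i=1-1/i$ and $b_i=i$. Let $\Gamma_i\subset L_1(\mu)\times\mathbb R$ consist of the pairs $(\rho,j)$ that satisfy (3) with these constants and (15) with $|\phi|\le iW$. Choose a countable dense subset of each $\Gamma_i$, and one corresponding selector for each of its elements. List all these selectors in a sequence $f_1,f_2,\dots$, padded with arbitrary selectors if necessary.

Take $\rho$ as in the theorem and $j\in\mathcal J(\rho)$. Then $(\rho,j)\in\Gamma_i$ for some $i$. If $(\rho',j')\in\Gamma_i$ has associated function $\phi'$, Hölder's inequality gives
$$|Q_\rho\phi'-Q_{\rho'}\phi'|\le2i(1+i)\|\rho-\rho'\|_1^{1-1/p_i}\,W.$$
By density and (16), for each $\delta>0$ inequality (15) holds for $\rho$ with $j+\delta$ and one of the listed selectors. Thus, for all large $l$, the $l$-action model with actions $f_1(x),\dots,f_l(x)$ satisfies Assumption 3.2 with $j+\delta$ and the constants $p_l,\beta_l$, $b=B=\kappa=l$.

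Theorem 5.2 now provides policies $\hat\pi_l$ and integers $T_l$, independent of $\rho$, with the following property. For all large $l$, the expected cost of $T_l$ steps of $\hat\pi_l$ from any state $y$ is at most $T_l(j+\delta+W^p(y)/l)$.

For $l=2,3,\dots$ in turn, let $\pi$ run $\hat\pi_l$ afresh in $lT_{l+1}$ consecutive blocks of length $T_l$. The block in progress at time $T$ has length $o(T)$, and $\sup_tE_x^\pi W^p(x_t)<\infty$. Hence $J_\rho(\pi,x)\le j+\delta$. ∎

REMARK 5.5. Theorem 5.4 covers the densities considered in [12]. There the Lebesgue density $\varrho$ belongs to $L_{1+2\varepsilon}$ and has a known majorant $\bar\varrho$. Assumption 3.3(c) of [12] implies that $Z=\int\bar\varrho^{\,1-2\varepsilon}ds$ is finite, because the function $\varphi$ in it is bounded away from zero. Take $\mu(ds)=Z^{-1}\bar\varrho^{\,1-2\varepsilon}ds$. The density with respect to $\mu$ is at most $Z\varrho^{2\varepsilon}$, so its relative entropy is at most $\log(Z\int\varrho^{1+2\varepsilon}ds)<\infty$. Relations (12), (13) and (15) of [12], together with our (16), give $\inf\mathcal J\le j^*$.

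**6. Optimality of the rate.** We show that the dependence on $T$, $\kappa$ and $N$ in Theorem 5.2 cannot be improved for any $p$. This remains true if the optimality equation holds and the optimal average cost is known.

THEOREM 6.1. *Let $p>1$, $\beta\in[0,1)$, $b,B\ge2$, $\kappa\ge1$, $N\ge2$ and $T\ge1$. There are an $N$-action model satisfying Assumption 3.1, with countable $X$ and finite $S$, and a state $x_0$ with $W(x_0)=1$, such that every policy $\pi$ satisfies*
$$\sup_{\rho\in D}R_T(\pi,x_0,\rho)\ge10^{-4}\,\Phi(T)-2.$$
*If $p\ge2$, the model has $W\equiv1$.*

*Proof.* Put
$$m=\lfloor\log_2N\rfloor,\qquad H=\max\big\{17,\big\lceil(90T/(m\kappa))^\gamma\big\rceil\big\},\qquad d=mH,$$
and
$$(\bar M,\omega,\delta)=\begin{cases}\big(1,\ 1,\ 1/(2H)\big),&p\ge2,\\ \big(H^{1/(p-1)},\ H^{-p/(p-1)},\ 1/2\big),&p<2.\end{cases}$$
In both cases,
$$\omega\bar M^p=1,\qquad\omega\bar M\delta=\frac1{2H},\qquad\omega\delta^2=\frac1{4H^{r'}}.\tag{17}$$
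Also put $\tau=T\omega\delta^2/d$ and $I=\lceil12\tau\rceil+7$.

*Step 1: the disturbances.* There are $d$ boxes. The coins in each box are indexed by a disjoint union $V=V_0\cup\dots\cup V_I$, where $|V_h|=2^h+1$. A disturbance is a pair $(i,z)\in\{0,\dots,d\}\times\{-1,1\}^V$. Under $\mu$, the index $i$ equals $0$ with probability $1-\omega$ and takes each other value with probability $\omega/d$. The vector $z$ is uniform and independent of $i$.

For an array $\theta=(\theta_{iv})$ of zeros and ones with $\theta_{0v}=0$, let
$$\rho_\theta(i,z)=\prod_{v\in V}(1+\delta\theta_{iv}z_v).$$
Thus a disturbance with $i\ge1$ shows independent tosses of all the coins of box $i$, and coin $v$ has mean $\delta\theta_{iv}$.

As a prior, take the $\theta_{iv}$ with $i\ge1$ independent, with $P(\theta_{iv}=1)=1/(2^h+1)$ for $v\in V_h$. Given past disturbances, the posterior odds of $\theta_{iv}=1$ are $2^{-h}\Lambda_{iv}$. Here $\Lambda_{iv}$ is the product of $1+\delta z_v$ over the past appearances of box $i$. Call a coin *doubtful* if these odds lie in $[1/4,1/2)$.

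*Step 2: the system.* The state $x_t$ is the string $(a_0,\xi_0,\dots,a_{t-1},\xi_{t-1})$. The map $F$ appends the new pair, and $x_0$ is the empty string.

Divide the boxes into $H$ groups of size $m$, numbered $0,\dots,H-1$. At time $t$, the system selects one coin in each box of group $t\bmod H$: the first doubtful coin, or the first coin if none is doubtful. An action consists of $m$ binary guesses of the values $\theta_{iv}$ of the selected coins. The remaining $N-2^m$ actions are duplicates. A guess made at time $t$ is *in force* at the times $t,\dots,t+H-1$. Until a box receives its first guess, the default guess $0$ for its first coin is in force.

Suppose that $\xi_t=(i,z)$ with $i\ge1$, and that the guess in force for box $i$ is $\alpha\in\{0,1\}$ for coin $v$. Then we set
$$W(x_{t+1})=\bar M,\qquad c(x_{t+1})=\frac{\bar M}4\Big[2+(1-2\alpha)\Big(z_v-\frac\delta2\Big)\Big].$$
At all other states, $W=1$ and $c=0$. The cost does not depend on the current action, and $0\le c\le W$. By (17) we have $Q_{\rho_\theta}W^p\le2$, so (3) holds.

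*Step 3: the optimality equation.* Fix $\theta$. Given that box $i$ appears, the next cost has mean $\frac{\bar M}4(2-\delta/2)$ if the guess in force for that box is right. The mean is larger by $\bar M\delta/4$ if the guess is wrong. With $j=\omega\bar M(2-\delta/2)/4$, relation (17) gives
$$E[c(x_{t+1})\mid x_t,a_t]=j+\frac{k_t}{8Hd},$$
where $k_t$ is the number of wrong guesses in force at time $t$.

For a state $x$ of length $t$, consider the wrong guesses that are defaults or were made before time $t$. For each of them, count the times $t'\ge t$ at which it is in force, and let $U(x)$ be the total. Then $0\le U\le Hd$. If $w(x,a)$ is the number of wrong guesses in the action $a$, we have
$$U(x_{t+1})=U(x_t)+Hw(x_t,a_t)-k_t.$$
Hence $\phi=c+U/(8Hd)$ satisfies $0\le\phi\le2W$ and
$$c(x)+Q_{\rho_\theta}\phi(x,a)=j+\phi(x)+\frac{w(x,a)}{8d}\tag{18}$$
for all $x$ and $a$.

At every state some action has $w=0$, and $\phi$ is bounded. So the optimality equation holds, and $j=j^*_{\rho_\theta}$. Summing (18), and using $E\phi(x_T)\le\omega\bar M+1/8\le2$, we find
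$$R_T(\pi,x_0,\rho_\theta)\ge\frac{T\,w_T(\theta)}{8H}-2.\tag{19}$$
Here $w_T(\theta)\in[0,1]$ is the expected fraction of wrong guesses among the $mT$ guesses made before time $T$.

*Step 4: doubtful coins are frequent.* Draw $\theta$ from the prior, and fix a time $t<T$ and a box $i$. Let $\nu$ be the number of appearances of this box before $t$. By Markov's inequality, $\nu\delta^2\le2\tau$ with probability at least $1/2$.

Condition on such a value of $\nu$. Since $\nu$ is independent of $\theta$, the prior is unchanged, and the pairs $(\theta_{iv},\Lambda_{iv})$, $v\in V$, are independent. Let $\Lambda$ have the law of $\Lambda_{iv}$ given $\theta_{iv}=1$, which does not depend on $v$. Then $E\Lambda^{-1}=1$ and $E\log\Lambda\le\nu\delta^2$, so $E\log^+\Lambda\le2\tau+1$. It follows that
$$P(\Lambda<1/4)\le\frac14,\qquad P(\Lambda\ge2^{I-1})\le\frac{2\tau+1}{(I-1)\log2}\le\frac14.$$
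Consequently,
$$\sum_{v\in V}P(\theta_{iv}=1,\ v\text{ is doubtful}\mid\nu)=\sum_{h=0}^IP(2^{h-2}\le\Lambda<2^{h-1})\ge\frac12.$$
By independence, the box contains a doubtful coin with conditional probability at least $1-e^{-1/2}>1/3$.

Given the past disturbances, the actions carry no further information about $\theta$. Either guess about a doubtful coin is therefore wrong with posterior probability at least $1/5$. So each guess is wrong with probability at least $\frac12\cdot\frac13\cdot\frac15$, and the prior mean of $w_T(\theta)$ is at least $1/30$.

*Step 5: the entropy.* The relative entropy of $\rho_\theta$ is at most $(\omega\delta^2/d)\sum_{i,v}\theta_{iv}$. By (17) and the choice of $H$, its prior mean is at most
$$\omega\delta^2(I+1)\le\omega\delta^2(12\tau+9)=\frac{3T}{4mH^{2r'+1}}+\frac9{4H^{r'}}\le\frac\kappa{120}+\frac1{120}\le\frac\kappa{60}.$$
Thus $\rho_\theta\notin D$ has prior probability at most $1/60$. By Step 4, some $\theta$ with $\rho_\theta\in D$ has $w_T(\theta)\ge1/60$. For this $\theta$, (19) gives $R_T\ge T/(480H)-2$.

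Finally, $m\ge\frac12\log N$ and $\gamma\le1/5$ imply $H\le17\,T/\Phi(T)$. This proves the theorem. ∎

COMMENTS. For $p\ge2$, the two bounds say that an excess cost of $\varepsilon$ per step requires, in the worst case, a time of order $\kappa\,\varepsilon^{-5}\log N$. The controller compares the action sequences of length $\varepsilon^{-1}$, which takes $\varepsilon^{-3}\log N$ fresh observations. It may have to repeat this comparison $\kappa\,\varepsilon^{-2}$ times before the entropy is used up. When $\kappa\log N\ge T$ the worst-case regret is linear, so a uniform rate cannot survive the removal of either the entropy bound or the bound on the number of actions.

The results are statistical: the policy examines $N^H$ action sequences and is not computationally efficient. The model in Theorem 6.1 depends on $T$, so a particular system may admit a faster rate. We have not determined the best dependence of the constant on $p$, $B$, $\beta$ and $b$.
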